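\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mA}{\mathbf A}
\newcommand{\mI}{\mathbf I}
\newcommand{\mP}{\mathbf P}
\newcommand{\mS}{\mathbf S}
\newcommand{\mY}{\mathbf Y}
\newcommand{\mZ}{\mathbf Z}
\newcommand{\mg}{\mathbf g}
\newcommand{\mmu}{\mathbf u}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Convergence Proof for Differentiable\\
Approximation of Low-rank Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank regularization (LRR) can be evaluated without singular value
decomposition by combining Gaussian sampling with two matrix iterations.
The main theorem of Li et al.\ (2025) bounds the error of the resulting
Schatten-$p$ estimator. Its proof imports a convergence theorem for each
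iteration and passes the errors through several matrix norms.
In this paper we give a short proof from first principles.
Two scalar identities show that the iterations shrink each spectral term by a
factor close to one, and Chebyshev's inequality does the rest.
For each sample size we obtain the published inequality at every tolerance,
with explicit constants that converge doubly exponentially.
We also show that its constants cannot be independent of both the sample size
and the tolerance, as the original proof asserts.
That uniform version needs a sign correction, and we prove the corrected bound
with leading constant one.
\end{abstract}

\section{Introduction}

Penalties on singular values are a standard way to express a low-rank prior in
a learning problem. For gradient-based training, it is convenient to compute
such penalties with matrix products alone. \citet{li2025} do so by expanding a
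general LRR term in the power sums $\|\mS\|_p^p=\sum_j\sigma_j^p$. Each power
sum is estimated with $N$ Gaussian samples, $k_1$ steps of a pseudo-inverse
iteration, and $k_2$ steps of a square root iteration. Their main result
(Theorem~4 of that paper) bounds the error in terms of these three parameters.

However, the existing analysis is indirect. It bounds the two iterations
separately in norm, and must then recover information about their product.
Its last step also uses the triangle inequality in the wrong direction, so the
statement itself needs some care.

In this paper, we analyze the product directly. Both factors are polynomials
in $\mS\mS^\top$, so it suffices to follow one eigenvalue. Both approach their
limits from below, so truncating the iterations cannot increase the variance.
Our contributions are the following:
\begin{enumerate}
\item We prove the convergence theorem from one elementary lemma and
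Chebyshev's inequality. No convergence theorem for matrix iterations and no
comparison of matrix norms is used.
\item Our constants are explicit and converge doubly exponentially in both
$k_1$ and $k_2$. The original constants converge at rate $2^{-k_2}$ in $k_2$.
\item We show that the published inequality, read uniformly in the sample size
and the tolerance, fails for every matrix of rank at least two. We prove it
when either of the two is fixed, and we prove a corrected uniform bound.
\end{enumerate}

\section{Related Work}

\subsection{Stochastic Estimation of Spectral Sums}

Estimating a trace by random quadratic forms goes back to \citet{girard1989}
and \citet{hutchinson1989}. The mean and variance of the Gaussian estimator are
standard \citep{avron2011}. \citet{han2016} and \citet{dudley2020} estimate
Schatten norms by combining trace estimation with Chebyshev polynomials. They
bound the polynomial error on the spectrum and treat the sampling error
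separately. We use the same division for a different family of polynomials.

\subsection{Convergence of the Matrix Iterations}

The pseudo-inverse iteration and the associated projections were analyzed by
\citet{benisrael1966}. The coupled Newton--Schulz iteration for the square root
comes from an iteration for the matrix sign function \citep{higham1997}, whose
residual recurrence is classical \citep{kenney1991,higham2008}. More recently,
\citet{kim2026} used this recurrence to obtain doubly exponential error bounds
for the Muon optimizer. Our bound on the square root residual is the
lowest-degree case of their residual decay lemma. \citet{topollai2026} also
reduce the coupled iteration to a scalar recursion. We claim no novelty for
these scalar facts, and we rederive the two that we need.

The closest work is \citet{li2025}, which contains the only earlier analysis of
this estimator that we know of. Besides Gaussian moments and Chebyshev's
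inequality, it uses:
1) two convergence theorems, quoted from \citet{benisrael1966} and
\citet{higham2008};
2) equivalence of matrix norms, and two corollaries that transfer those
theorems to Schatten norms;
3) a passage from the norms of the factors to two-sided bounds on the norm of
their product, which those corollaries alone do not justify.
Lemma~\ref{lem:shrink} below replaces all three.

\section{Methodology}

\subsection{Notations and Problem Statement}

\textbf{Notations} \quad
Let $\mS\in\mathbb R^{m\times n}$ have rank $r\ge1$, positive singular values
$\sigma_1\ge\dots\ge\sigma_r$, and corresponding orthonormal left singular
vectors $\mmu_1,\dots,\mmu_r$. Put $\mA=\mS\mS^\top$ and
$\nu=\|\mA\|_F=(\sum_j\sigma_j^4)^{1/2}$. Throughout, $p,N,k_1,k_2$ are
positive integers and $0<\alpha<2/\sigma_1^2$.

\medskip\noindent\textbf{Problem statement} \quad
The algorithm of \citet{li2025} runs the iterations
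\begin{align*}
\mS_0&=\alpha\mS^\top, & \mS_{k+1}&=2\mS_k-\mS_k\mS\mS_k,\\
\mY_0&=\mA/\nu, & \mY_{k+1}&=\tfrac12\mY_k(3\mI-\mZ_k\mY_k),\\
\mZ_0&=\mI, & \mZ_{k+1}&=\tfrac12(3\mI-\mZ_k\mY_k)\mZ_k.
\end{align*}
It draws independent vectors $\mg_1,\dots,\mg_N\sim\mathcal N(\mathbf 0,\mI)$
and returns
\begin{equation}\label{eq:X}
X=\frac1N\sum_{i=1}^N
\bigl\langle \mS\mS_{k_1}\mg_i,\;(\sqrt\nu\,\mY_{k_2})^p\mg_i\bigr\rangle .
\end{equation}
We denote the target, the relative error, the relative bias and the sampling
scale by
\[
\mu=\sum_{j=1}^r\sigma_j^p,\qquad
\Delta=\frac{|X-\mu|}{\mu},\qquad
\beta=1-\frac{\mathbb E[X]}{\mu},\qquad
v=\sqrt{\frac{2\|\mS\|_{2p}^{2p}}{N\mu^2}} .
\]
In this notation, Theorem~4 of \citet{li2025} asserts that for all $\epsilon>0$,
\begin{equation}\label{eq:target}
\Pr(\Delta\le\epsilon)\;\ge\;
1-\frac{2C^2\|\mS\|_{2p}^{2p}}{N\bigl(\mu(\epsilon+E)\bigr)^2}
\;=\;1-\frac{C^2v^2}{(\epsilon+E)^2},
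\end{equation}
with constants $C\to1$ and $E\to0$ exponentially fast in $k_1$ and $k_2$.
Our goal is to prove (\ref{eq:target}) and to determine what the constants must
depend on. All proofs are given in full in the Appendix.

\subsection{Spectral Form of the Estimator}

A single number controls the effect of both iterations:
\begin{equation}\label{eq:delta}
\delta=\rho^{2^{k_1}}+p\,\tau^{2^{k_2}},\qquad\text{where}\quad
\rho=\max_{j\le r}|1-\alpha\sigma_j^2|,\quad \tau=1-\sigma_r^2/\nu .
\end{equation}
Both $\rho$ and $\tau$ lie in $[0,1)$. Hence $\delta\to0$ doubly exponentially
as $k_1$ and $k_2$ increase.

\begin{lemma}[Spectral shrinkage]\label{lem:shrink}
There are numbers $\theta_1,\dots,\theta_r\in[0,1]$, depending neither on $N$
nor on the samples, such that $1-\theta_j\le\delta$ for all $j$ and
\begin{equation}\label{eq:spectral}
X=\frac1N\sum_{i=1}^N\sum_{j=1}^r\theta_j\sigma_j^p\,(\mmu_j^\top\mg_i)^2 .
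\end{equation}
\end{lemma}

With the exact projection and the exact square root, (\ref{eq:spectral}) holds
with all $\theta_j=1$. The lemma says that stopping the iterations early only
lowers the weights in a sum of independent $\chi^2$ variables.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:main}
We have $0\le\beta\le\delta$ and $\mathrm{Var}(X/\mu)\le v^2$. Moreover, for
every $\epsilon>0$:
\begin{enumerate}
\item[(a)] Inequality (\ref{eq:target}) holds with $E=\delta$ and
$C=1+2\delta/v$.
\item[(b)] If $\epsilon\ge\delta+\sqrt\delta$, then (\ref{eq:target}) holds with
$E=\delta$ and $C=1+2\sqrt\delta$.
\item[(c)] If $\epsilon>\delta$, then
\[
\Pr(\Delta\le\epsilon)\ge1-\frac{v^2}{(\epsilon-\delta)^2}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
1) Part (a) is the published statement for any given sample size. It covers all
$\epsilon$, $k_1$ and $k_2$. Since $v$ does not depend on these, $C\to1$ and
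$E\to0$ doubly exponentially, uniformly in $\epsilon$.
2) The constants in (b) do not depend on $N$. Its hypothesis holds for any fixed
$\epsilon$ once $k_1$ and $k_2$ are large.
3) Part (c) is the corrected uniform bound, with $\epsilon-E$ in place of
$\epsilon+E$ and with $C=1$. Its proof works with any upper bound on $\beta$ in
place of $\delta$.

\medskip
In (a), the constant $C$ depends on $N$ through $1/v$, which is proportional to
$\sqrt N$. This dependence is necessary.

\begin{proposition}[No uniform constants]\label{prop:no}
Let $r\ge2$, and fix $p,\alpha,k_1,k_2$ and a real number $E$. Then $\beta>0$.
If (\ref{eq:target}) holds with $C=C_N$ for all $N$ and all $\epsilon>0$ with
$\epsilon+E\ne0$, then $\liminf_{N\to\infty}|C_N|/\sqrt N>0$. In particular, no
pair $(C,E)$ works for all $N$ and $\epsilon$.
\end{proposition}

The constants constructed by \citet{li2025} involve neither $N$ nor $\epsilon$,
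so their theorem is false with those constants. Their remark that $X$ is
unbiased also fails for $r\ge2$. The sign error arises where their proof bounds
$|X-\mathbb E[X]|$ by $|X-\mu|$ plus the bias. A tail bound for $|X-\mu|$ needs
the two quantities exchanged, and this leads to the form in
Theorem~\ref{thm:main}(c).

\section{A Numerical Example}

Take $\mS$ to be the $2\times2$ identity matrix, with $p=2$, $\alpha=1$ and
$k_1=1$. Then the projection is exact, $\rho=0$, $\tau=1-1/\sqrt2$ and
$v^2=1/N$. The recurrence (\ref{eq:res}) in the Appendix gives the bias exactly.
The rounded values are:
\begin{center}
\begin{tabular}{l|ccc}
\hline
 & $k_2=1$ & $k_2=2$ & $k_2=3$\\
\hline
bias $\beta$ & $7.06\times10^{-2}$ & $3.83\times10^{-3}$ & $1.10\times10^{-5}$\\
bound $\delta$ & $1.72\times10^{-1}$ & $1.47\times10^{-2}$ & $1.08\times10^{-4}$\\
\hline
\end{tabular}
\end{center}
The example shows two things.
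1) A few iteration steps make the bias very small.
2) More samples cannot replace those steps. For $k_2=1$ and $N=10^6$ we have
$\beta>0.07$, so Chebyshev's inequality gives
$\Pr(\Delta\le0.05)\le10^{-6}/0.02^2=0.0025$. Inequality (\ref{eq:target}) with
$1\le C\le2$ and $E\ge0$ would put this probability above $0.998$.

\section{Conclusion}

We gave an elementary convergence proof for the differentiable Schatten-$p$
estimator used in generalized LRR. The estimator is a weighted sum of
independent $\chi^2$ variables, whose weights lie just below their exact values.
This one fact bounds both the bias and the variance. It yields the published
inequality for each sample size, and it shows that a bound uniform in all
parameters must subtract the bias from the tolerance.

\begin{thebibliography}{99}

\bibitem[Avron and Toledo(2011)]{avron2011}
H.~Avron and S.~Toledo. Randomized algorithms for estimating the trace of an
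implicit symmetric positive semi-definite matrix. \emph{J.~ACM}, 58(2), 2011.

\bibitem[Ben-Israel and Cohen(1966)]{benisrael1966}
A.~Ben-Israel and D.~Cohen. On iterative computation of generalized inverses and
associated projections. \emph{SIAM J.\ Numer.\ Anal.}, 3(3):410--419, 1966.

\bibitem[Dudley et~al.(2020)]{dudley2020}
E.~Dudley, A.~K. Saibaba, and A.~Alexanderian. Monte Carlo estimators for the
Schatten $p$-norm of symmetric positive semidefinite matrices.
arXiv:2005.10174, 2020.

\bibitem[Girard(1989)]{girard1989}
D.~A. Girard. A fast `Monte-Carlo cross-validation' procedure for large least
squares problems with noisy data. \emph{Numer.\ Math.}, 56:1--23, 1989.

\bibitem[Han et~al.(2016)]{han2016}
I.~Han, D.~Malioutov, H.~Avron, and J.~Shin. Approximating the spectral sums of
large-scale matrices using Chebyshev approximations. arXiv:1606.00942, 2016.

\bibitem[Higham(1997)]{higham1997}
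N.~J. Higham. Stable iterations for the matrix square root.
\emph{Numer.\ Algorithms}, 15(2):227--242, 1997.

\bibitem[Higham(2008)]{higham2008}
N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.

\bibitem[Hutchinson(1989)]{hutchinson1989}
M.~F. Hutchinson. A stochastic estimator of the trace of the influence matrix
for Laplacian smoothing splines. \emph{Commun.\ Stat.\ Simul.\ Comput.},
18(3):1059--1076, 1989.

\bibitem[Kenney and Laub(1991)]{kenney1991}
C.~Kenney and A.~J. Laub. Rational iterative methods for the matrix sign
function. \emph{SIAM J.\ Matrix Anal.\ Appl.}, 12(2):273--291, 1991.

\bibitem[Kim and Oh(2026)]{kim2026}
G.~Y. Kim and M.~Oh. Convergence of Muon with Newton--Schulz. In \emph{ICLR},
2026. arXiv:2601.19156.

\bibitem[Li et~al.(2025)]{li2025}
N.~Li, Y.~Xie, P.~Liu, T.~Dai, Y.~Jiang, and S.-T. Xia. Efficient differentiable
approximation of generalized low-rank regularization. In \emph{IJCAI}, pages
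5616--5624, 2025. arXiv:2505.15407.

\bibitem[Topollai and Choromanska(2026)]{topollai2026}
K.~Topollai and A.~Choromanska. Cost-free spectral estimation for adaptive
Newton--Schulz in matrix optimizers. arXiv:2609.33047, 2026.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of the spectral form}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
The matrices $\mP_k=\mS\mS_k$ satisfy $\mP_0=\alpha\mA$ and
$\mP_{k+1}=2\mP_k-\mP_k^2$. Thus $\mP_k$, $\mY_k$ and $\mZ_k$ are polynomials in
the symmetric matrix $\mA$, and $\mP_k$ vanishes on $\ker\mA$.

Fix $j$. Let $a_k,y_k,z_k$ be the eigenvalues of these three matrices at
$\mmu_j$, and put $b_k=y_kz_k$. Initially $a_0=\alpha\sigma_j^2$, $z_0=1$ and
$y_0=b_0=\sigma_j^2/\nu\in(0,1]$. Each step multiplies both $y_k$ and $z_k$ by
$(3-b_k)/2$, so $b_{k+1}=b_k(3-b_k)^2/4$. Expanding gives
\begin{equation}\label{eq:res}
1-a_{k+1}=(1-a_k)^2,\qquad 1-b_{k+1}=(1-b_k)^2\,(1-b_k/4).
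\end{equation}
By induction, for all $k\ge1$,
\[
0\le1-a_k\le\rho^{2^k},\qquad 0\le1-b_k\le\tau^{2^k}.
\]
In particular the common multiplier $(3-b_k)/2$ is always positive. Hence
$y_k>0$ and $y_k/z_k=\sigma_j^2/\nu$, which gives
$\sqrt\nu\,y_k=\sigma_j\sqrt{b_k}$.

The matrix $\mP_{k_1}^\top(\sqrt\nu\,\mY_{k_2})^p$ of the quadratic form in
(\ref{eq:X}) therefore has eigenvalue $\theta_j\sigma_j^p$ at $\mmu_j$, where
\[
\theta_j=a_{k_1}b_{k_2}^{p/2}\in[0,1].
\]
It vanishes on $\ker\mA$, so (\ref{eq:spectral}) follows. Finally, repeated use
of $1-st\le(1-s)+(1-t)$ for $s,t\in[0,1]$ gives
\[
1-\theta_j\le1-a_{k_1}b_{k_2}^p\le(1-a_{k_1})+p\,(1-b_{k_2})\le\delta .\qedhere
\]
\end{proof}

\subsection*{Proofs of convergence}

\noindent\textbf{Main convergence result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variables $\mmu_j^\top\mg_i$ are independent standard Gaussians, so their
squares are independent with mean $1$ and variance $2$. By
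Lemma~\ref{lem:shrink},
\begin{equation}\label{eq:moments}
\beta=\frac1\mu\sum_j(1-\theta_j)\sigma_j^p\in[0,\delta],\qquad
\mathrm{Var}(X/\mu)=\frac{2}{N\mu^2}\sum_j\theta_j^2\sigma_j^{2p}\le v^2 .
\end{equation}
If $\Delta>\epsilon$, then $|X-\mathbb E[X]|/\mu>\epsilon-\delta$. Chebyshev's
inequality now gives (c).

For any $\epsilon>0$, put $w=\max\{v,\epsilon-\delta\}>0$. Then
$\Pr(\Delta>\epsilon)\le v^2/w^2$: this is trivial if $w=v$, and it is (c)
otherwise. Since $w+2\delta\ge\epsilon+\delta$,
\[
\Pr(\Delta>\epsilon)\le\frac{v^2}{w^2}
=\frac{(1+2\delta/w)^2\,v^2}{(w+2\delta)^2}
\le\frac{(1+2\delta/w)^2\,v^2}{(\epsilon+\delta)^2}.
\]
Part (a) follows from $w\ge v$. Part (b) follows because its hypothesis gives
$w\ge\sqrt\delta$.
\end{proof}

\noindent\textbf{Dependence on the sample size}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Since $r\ge2$, we have $b_0=\sigma_j^2/\nu<1$ for every $j$. By (\ref{eq:res}),
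$b_k<1$ for all $k$. Hence every $\theta_j<1$, and (\ref{eq:moments}) shows that
$\beta$ is positive and independent of $N$.

Choose $\epsilon\in(0,\beta)$ with $\epsilon+E\ne0$. If $\Delta\le\epsilon$, then
$|X-\mathbb E[X]|/\mu\ge\beta-\epsilon$. So (\ref{eq:target}) and Chebyshev's
inequality give
\[
1-\frac{C_N^2v^2}{(\epsilon+E)^2}\le\Pr(\Delta\le\epsilon)
\le\frac{v^2}{(\beta-\epsilon)^2}.
\]
Here $v^2$ is a fixed positive multiple of $1/N$. Letting $N\to\infty$ yields
$\liminf C_N^2v^2\ge(\epsilon+E)^2>0$, which is the claim.
\end{proof}

\end{document}
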